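\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\DeclareMathOperator{\Cov}{Cov}

\title{\textbf{A Short Proof of Admissibility for Adaptive Monotone
Step-Down Procedures Under Arbitrary Covariance Dependence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

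\begin{document}
\maketitle

\begin{abstract}
Ghosh and Chakrabarti proved that sequential tests of multivariate normal
means based on locally adaptive, strictly increasing transformations of
absolute conditional residuals are admissible under vector $0$--$1$ loss, for
every known positive-definite covariance matrix. We give a short,
self-contained proof of their theorem in full generality. The idea is to run
the procedure without allowing it to select the hypothesis under study. This
auxiliary run is independent of the corresponding observation, and the
hypothesis is accepted exactly when its score exceeds none of the thresholds
that the run produces. Each acceptance section is therefore an explicit
intersection of intervals, and no comparison of rejection paths at different
sample points is needed. A calculation with three moments then gives
admissibility, so the Matthes--Truax criterion need not be assumed. The only
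statistical result quoted is completeness of the normal location family. The
same argument proves the one-sided theorem for point and composite nulls.
\end{abstract}

\noindent\textbf{Keywords:} admissibility; interval property; leave-one-out
argument; maximum residual down procedure; multiple testing; vector loss.

\section{Introduction}\label{sec:intro}

Stepwise procedures are among the standard tools of simultaneous inference.
They are usually judged by a global error rate, such as the false discovery
rate of \citet{BH1995}. Control of such a rate does not prevent the individual
tests from being uniformly improvable. For correlated normal observations and
two-sided alternatives, the usual stepwise rules based on marginal $p$-values
are in many cases inadmissible \citep{CS2008}.

\citet{CSX2009} introduced the Maximum Residual Down (MRD) procedure to avoid
this defect and proved it admissible under vector loss. \citet{GC2015} adapted
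their argument to a Bayesian step-down rule and to monotone functions of the
absolute MRD residuals. The main result of \citet[Theorem~1]{GC2026a} allows
any strictly increasing transformations, varying with the stage, the
coordinate and the rejection history, together with positive cutoffs in any
order. It is applied to particular procedures in \citet{GC2026b,GC2026c}. Our
purpose is to simplify its proof.

The existing proofs have a common plan. They quote the theorem of
\citet{MT1967}, by which a test is admissible if it accepts on an interval of
each line in a certain direction. They then compare the runs of the procedure
at three points of such a line, in order to exclude the pattern ``accept,
reject, accept''. In \citet[Lemmas~3--5]{GC2026a}, this requires an induction
matching two rejection paths, an inequality between their terminal stages, a
determination of the sign of a residual, and a second application of these
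steps in the reverse direction. The shortest argument of this kind known to us
is that of \citet[Theorem~4.2]{CS2012}, for partition-based procedures in
pairwise comparisons. It treats statistics that are either constant along the
line or first nonincreasing and then nondecreasing, and it can be adapted to
the present setting. It too compares three runs, and it leaves the passage to
admissibility to Matthes and Truax.

We replace the comparison by a formula. Run the procedure with the first
hypothesis barred from selection, and let $M_t$ be the larger of the cutoff
and the best competing score at stage $t$. The actual procedure accepts the
first hypothesis exactly when its score is at most $M_t$ at every stage of
this run. The competing residuals come from regressions that include the first
observation $X_1$, so the entire run is independent of $X_1$. Each inequality
thus confines $X_1$ to an interval, and hence so do all of them together. We
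then deduce admissibility directly, by differentiating the power function
twice at the null. The complete proof, including the step that the papers
above take from Matthes and Truax, occupies less than two pages.

The ingredients have precedents. Lemma~\ref{lem:criterion} is a Gaussian case
of the sufficiency half of the Matthes--Truax theorem. Its proof uses the
classical tools of unbiased testing, namely completeness and a Neyman--Pearson
sign argument \citep[Chapter~4]{LR2005}. Lemma~\ref{lem:residual} is the shift
identity of \citet[Lemma~3.2]{CSX2009} and \citet[Lemma~2]{GC2026a}, in
coordinates that reduce it to the normal equations. We claim neither statement
as new, and we prove both. The same coordinates are used by \citet{FL2022} and
in the polyhedral lemma of \citet{LSST2016}, and leaving out one hypothesis is
a familiar device in false discovery rate calculations; see, for example,
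\citet{FZ2006}. Our contribution is the leave-one-out formula of
Lemma~\ref{lem:formula} and the short proof that it makes possible.

Section~\ref{sec:formulation} defines the procedures.
Sections~\ref{sec:two} and~\ref{sec:one} treat two-sided and one-sided
testing, and Section~\ref{sec:discussion} comments on the scope of the
argument. Appendix~\ref{sec:appendix} contains the deferred proofs.

\section{Problem Formulation and Residual-Based Procedures}
\label{sec:formulation}

Let $\bX\sim N_n(\bth,\bSig)$, with $\bth\in\R^n$ unknown and
$\bSig=(\sigma_{ij})$ known and positive definite. The hypotheses are
\begin{equation}\label{eq:problem}
H_{0i}:\theta_i=0\quad\text{against}\quad H_{Ai}:\theta_i\neq0,
\qquad i=1,\dots,n.
\end{equation}

A \emph{history} at stage $t\in\{1,\dots,n\}$ is an ordered tuple
$r=(i_1,\dots,i_{t-1})$ of distinct indices, recording the earlier rejections.
The other indices form the \emph{active set} $A(r)$. For $j\in A(r)$, put
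$B=A(r)\setminus\{j\}$. The standardized residual of $X_j$ on the other active
coordinates is
\begin{equation}\label{eq:residual}
U_j^r=\frac{X_j-\bSig_{jB}\bSig_{BB}^{-1}\bX_B}{\sigma_{j\cdot r}^{1/2}},
\qquad
\sigma_{j\cdot r}=\sigma_{jj}-\bSig_{jB}\bSig_{BB}^{-1}\bSig_{Bj}>0,
\end{equation}
where terms involving an empty $B$ are zero. The \emph{score} of $j$ is
\begin{equation}\label{eq:score}
S_j^r=h_j^r(|U_j^r|),
\end{equation}
where each $h_j^r:[0,\infty)\to\R$ is strictly increasing, but not necessarily
continuous. Since $r$ determines $t$, the transformation may depend on the
stage as well as on the coordinate and the history.

Fix any real cutoffs $C_1,\dots,C_n$. The procedure starts from the empty
history. At stage $t$, with history $r$, it acts as follows.
\begin{enumerate}
\item If $\max_{j\in A(r)}S_j^r\le C_t$, it accepts every active hypothesis
and stops.
\item Otherwise it rejects $H_{0j}$ for a maximizing index $j$, appends $j$ to
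$r$, and continues if any index remains active.
\end{enumerate}
Ties may be broken by any measurable rule. The class of \citet{GC2026a}
consists of these procedures with positive cutoffs, and MRD corresponds to
$h_j^r(u)=u$.

\section{Admissibility for Two-Sided Testing}\label{sec:two}

A multiple testing procedure is a vector $\bPhi=(\phi_1,\dots,\phi_n)$ of
tests, that is, of measurable functions with values in $[0,1]$, where $\phi_i$
is the probability of rejecting $H_{0i}$. Under vector $0$--$1$ loss, its risk
has components
\begin{equation}\label{eq:risk}
R_i(\phi_i,\bth)=
\begin{cases}
\E_{\bth}\phi_i, & \text{if $H_{0i}$ is true},\\
1-\E_{\bth}\phi_i, & \text{if $H_{Ai}$ is true}.
\end{cases}
\end{equation}
It is \emph{admissible} if no procedure has risk at most as large for all $i$
and $\bth$, and strictly smaller for some $i$ and $\bth$.

The class in Section~\ref{sec:formulation} is closed under relabeling of the
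coordinates, so we concentrate on $H_{01}$. Set
\[
W=X_1/\sigma_{11}^{1/2},\qquad \bg=\Cov(\bX,W),\qquad
\bZ=(X_k-g_kW)_{k=2}^n.
\]
Then $\bX=W\bg+(0,\bZ)$, so this change of variables is invertible, and
$\Cov(\bZ,W)=\boldsymbol{0}$. Writing $\bth=\mu\bg+(0,\bet)$ in the same way,
we obtain
\begin{equation}\label{eq:product}
W\sim N(\mu,1)\quad\text{and}\quad\bZ\sim N_{n-1}(\bet,\bGam),
\quad\text{independently},
\end{equation}
with $\bGam$ fixed and positive definite. The pair $(\mu,\bet)$ ranges over
$\R\times\R^{n-1}$, and $H_{01}$ states that $\mu=0$. From now on, tests and
statistics are regarded as functions of $(w,\bz)$. When $n=1$, the variable
$\bz$ is absent.

We use the completeness of the normal location family
\citep[Theorem~4.3.1]{LR2005}: if $m$ is bounded and measurable, and
$\E_{\bet}m(\bZ)=0$ for all $\bet$ in a nonempty open subset of $\R^{n-1}$,
then $m=0$ almost everywhere. Null sets always refer to Lebesgue measure, and
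intervals may be empty or unbounded.

\begin{lem}\label{lem:criterion}
Let $\phi$ be a $\{0,1\}$-valued test such that
$I(\bz)=\{w:\phi(w,\bz)=0\}$ is an interval for every $\bz$. If a test $\psi$
satisfies $R_1(\psi,\bth)\le R_1(\phi,\bth)$ for all $\bth\in\R^n$, then
$\psi=\phi$ almost everywhere.
\end{lem}
\begin{proof}
See Appendix~\ref{sec:appendix}.
\end{proof}

To find the acceptance sections of the procedure, we first record how the
residuals depend on $w$.

\begin{lem}\label{lem:residual}
If $1\in A(r)$, then $U_j^r$ depends only on $\bz$ for every
$j\in A(r)\setminus\{1\}$, while
\[
U_1^r=\alpha_rw+\ell_r(\bz)
\]
with $\alpha_r>0$ and $\ell_r$ linear. Moreover, outside a null set, no two
active scores tie at any history.
\end{lem}
\begin{proof}
See Appendix~\ref{sec:appendix}.
\end{proof}

The tie-breaking rule thus affects $\phi_1$ only on a null set. In studying
$\phi_1$, we may and do break ties in favor of the largest index.

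Now define the \emph{auxiliary run}, in which index $1$ stays active, and so
stays in every regression, but cannot be selected. Let $r_1$ be the empty
history. Given $r_t$, put
\[
M_t=\max\Bigl(\{C_t\}\cup\bigl\{S_j^{r_t}:j\in A(r_t),\ j\ne1\bigr\}\Bigr).
\]
If $M_t=C_t$, stop and set $\tau=t$. Otherwise form $r_{t+1}$ by appending the
largest active $j\ne1$ with $S_j^{r_t}=M_t$. Only index $1$ can be active at
stage $n$, so $\tau\le n$.

\begin{lem}\label{lem:formula}
The quantities $\tau$, $r_t$ and $M_t$ depend only on $\bz$, and
\begin{equation}\label{eq:formula}
\{w:\phi_1(w,\bz)=0\}
=\bigcap_{t=1}^{\tau}\bigl\{w:S_1^{r_t}(w,\bz)\le M_t\bigr\}.
\end{equation}
This set is an interval for every $\bz$.
\end{lem}
\begin{proof}
See Appendix~\ref{sec:appendix}.
\end{proof}

The theorem of \citet{GC2026a} follows at once.

\begin{thm}\label{thm:two}
Let $\bX\sim N_n(\bth,\bSig)$ with $\bSig$ known and positive definite. For
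problem \eqref{eq:problem}, every procedure $\bPhi$ of
Section~\ref{sec:formulation} is admissible under vector $0$--$1$ loss,
whatever its strictly increasing transformations, cutoffs and tie-breaking
rule. Indeed, any procedure whose component risks nowhere exceed those of
$\bPhi$ equals $\bPhi$ almost everywhere.
\end{thm}
\begin{proof}
Let $(\psi_1,\dots,\psi_n)$ be such a procedure. Lemmas~\ref{lem:formula}
and~\ref{lem:criterion} give $\psi_1=\phi_1$ almost everywhere, and relabeling
gives the same for every coordinate. The two procedures therefore have
identical risks.
\end{proof}

\begin{remark}
Formula \eqref{eq:formula} also locates the acceptance section. For MRD, it
says that $H_{01}$ is accepted exactly when
\[
\max_{t\le\tau}\frac{-M_t-\ell_{r_t}(\bZ)}{\alpha_{r_t}}
\;\le\;\frac{X_1}{\sigma_{11}^{1/2}}\;\le\;
\min_{t\le\tau}\frac{M_t-\ell_{r_t}(\bZ)}{\alpha_{r_t}}.
\]
The induced test is thus an ordinary two-sided normal test whose critical
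values are random and independent of $X_1$. For $n=2$, this recovers the
section computed in the bivariate example of \citet[Section~3]{GC2026a}.
\end{remark}

\section{Admissibility for One-Sided Testing}\label{sec:one}

\subsection{Formulations and risks}

There are two versions of the problem with alternatives $H_{Ai}:\theta_i>0$.
The \emph{point-null} version has $H_{0i}:\theta_i=0$ and parameter space
$[0,\infty)^n$. The \emph{composite-null} version has $H_{0i}:\theta_i\le0$
and parameter space $\R^n$. In each, the risk is given by \eqref{eq:risk}, and
admissibility refers to the stated parameter space. The two risks agree on
$[0,\infty)^n$, which allows us to treat the versions together.

\subsection{Signed scores and the admissibility result}

A \emph{signed procedure} is defined as in Section~\ref{sec:formulation}, with
\eqref{eq:score} replaced by $S_j^r=h_j^r(U_j^r)$ for strictly increasing
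$h_j^r:\R\to\R$. The sets in \eqref{eq:formula} then become lower half-lines,
and one derivative of the power function suffices. This yields Theorem~2 of
\citet{GC2026a}.

\begin{thm}\label{thm:one}
Let $\bX\sim N_n(\bth,\bSig)$ with $\bSig$ known and positive definite. Every
signed procedure is admissible under vector $0$--$1$ loss in both the
point-null and the composite-null problem.
\end{thm}
\begin{proof}
See Appendix~\ref{sec:appendix}.
\end{proof}

\section{Discussion}\label{sec:discussion}

The apparent difficulty in Theorem~\ref{thm:two} is that the conditioning
sets and the transformations are chosen by the data. Formula
\eqref{eq:formula} shows why this does no harm. Until $H_{01}$ is rejected,
every such choice is made by the auxiliary run, which depends only on $\bZ$.
Given $\bZ$, the sequential rule for $H_{01}$ is a fixed list of inequalities
in one variable.

Strictness of the monotonicity was used only to make ties negligible. Suppose
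instead that ties are broken by a fixed priority order, in the auxiliary run
as well. Then \eqref{eq:formula} remains valid, with $<$ in place of $\le$ at
those stages $t<\tau$ at which index $1$ has priority over the index appended.
Theorem~\ref{thm:two} therefore holds for all scores $f_j^r(U_j^r)$ in which
the sublevel sets of $f_j^r:\R\to\R$ are intervals; the strict sublevel sets
are then intervals too. This is essentially the shape condition of
\citet{CS2012}. It covers the nondecreasing functions of $|U_j^r|$ considered
by \citet{GC2015}, as well as scores that weight the two signs unequally.

Our argument treats one component risk at a time. It does not address
admissibility under additive total loss, or the separate Bayes-limit
representation in \citet[Theorem~3]{GC2026a}.

\appendix
\section{Appendix}\label{sec:appendix}

\noindent\textbf{Proof of Lemma~\ref{lem:criterion}}

\begin{proof}
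Let $\delta=\psi-\phi$, and let $\gamma$ be the standard normal density. For
$k=0,1,2$, define the bounded measurable functions
\[
m_k(\bz)=\int w^k\delta(w,\bz)\gamma(w)\,dw.
\]
By \eqref{eq:product},
\[
F_{\bet}(\mu):=e^{\mu^2/2}\,\E_{\mu,\bet}\,\delta(W,\bZ)
=\E_{\bet}\int e^{\mu w}\delta(w,\bZ)\gamma(w)\,dw.
\]
Since $|\delta|\le1$, we may differentiate under the integral signs. Thus
$F_{\bet}$ is smooth and $F_{\bet}^{(k)}(0)=\E_{\bet}m_k(\bZ)$. The risk
inequality says that $F_{\bet}(0)\le0\le F_{\bet}(\mu)$ for all $\mu\ne0$. By
continuity, $F_{\bet}$ attains the minimum value $0$ at $\mu=0$. Hence, for
every $\bet$,
\begin{equation}\label{eq:moments}
\E_{\bet}m_0(\bZ)=\E_{\bet}m_1(\bZ)=0\le\E_{\bet}m_2(\bZ).
\end{equation}
By completeness, $m_0(\bz)=m_1(\bz)=0$ for almost every $\bz$.

Fix such a $\bz$. Let $a\le b$ be the endpoints of $I(\bz)$, taking $a=b=0$ if
it is empty. Put $p(w)=(w-a)(b-w)$, where a factor containing an infinite
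endpoint is replaced by $1$. Both $p$ and $\delta(\cdot,\bz)$ are nonnegative
on $I(\bz)$ and nonpositive off it. Therefore
\begin{equation}\label{eq:sign}
\int|p(w)\delta(w,\bz)|\gamma(w)\,dw
=\int p(w)\delta(w,\bz)\gamma(w)\,dw=-c\,m_2(\bz),
\end{equation}
where $-c\in\{-1,0\}$ is the coefficient of $w^2$ in $p$. If
$\delta(\cdot,\bz)=0$ almost everywhere, then $m_2(\bz)=0$. Otherwise the left
side of \eqref{eq:sign} is positive, since $p$ has at most two zeros, and so
$m_2(\bz)<0$. By the inequality in \eqref{eq:moments}, the second case occurs
only for a null set of $\bz$. Fubini's theorem gives $\delta=0$ almost
everywhere.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:residual}}

\begin{proof}
By \eqref{eq:product}, the coefficient of $W$ in a linear function of
$(W,\bZ)$ is its covariance with $W=X_1/\sigma_{11}^{1/2}$. For $j\ne1$, the
residual $U_j^r$ is uncorrelated with $X_1$, which is one of its regressors.
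For $j=1$, \eqref{eq:residual} gives
$\Cov(U_1^r,X_1)=\sigma_{1\cdot r}^{1/2}>0$. This proves the first assertion.

Consequently, for fixed $\bz$ and $j\ne1$, the equation $S_1^r=S_j^r$ has at
most two solutions $w$. By Fubini's theorem it holds only on a null set.
Relabeling covers every pair of active indices, and there are finitely many
pairs and histories.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:formula}}

\begin{proof}
The auxiliary run uses only scores $S_j^r$ with $1\in A(r)$ and $j\ne1$. By
Lemma~\ref{lem:residual}, it depends only on $\bz$.

At history $r_t$, the actual procedure rejects $H_{01}$ if $S_1^{r_t}>M_t$.
Otherwise it does what the auxiliary run does: it stops if $M_t=C_t$, and it
moves to $r_{t+1}$ if $M_t>C_t$, because index $1$ loses ties. Since both
start at $r_1$, this proves \eqref{eq:formula}.

Each set
$\{w:h_1^{r_t}(|\alpha_{r_t}w+\ell_{r_t}(\bz)|)\le M_t\}$ in
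\eqref{eq:formula} is an interval, because $h_1^{r_t}$ is increasing. Hence so
is their intersection.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:one}}

\begin{proof}
The proofs of Lemma~\ref{lem:residual} and of \eqref{eq:formula} apply without
change to signed scores. Since $S_1^r$ now increases with $w$, the acceptance
section $I(\bz)$ of $\phi_1$ is a lower half-line, the empty set or $\R$.

In either formulation, suppose that the risk of a test $\psi$ nowhere exceeds
that of $\phi_1$. Define $\delta=\psi-\phi_1$, $m_k$ and $F_{\bet}$ as in the
proof of Lemma~\ref{lem:criterion}. For $\bet\in(0,\infty)^{n-1}$, the
parameter $\mu\bg+(0,\bet)$ lies in $[0,\infty)^n$ for all sufficiently small
$\mu\ge0$. Hence $F_{\bet}(0)\le0\le F_{\bet}(\mu)$ for small $\mu>0$, which
gives
\[
\E_{\bet}m_0(\bZ)=0\le\E_{\bet}m_1(\bZ).
\]
By completeness, $m_0(\bz)=0$ for almost every $\bz$.

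Fix such a $\bz$. Take $p(w)=b-w$ if $I(\bz)$ has a finite endpoint $b$, take
$p=1$ if $I(\bz)=\R$, and take $p=-1$ if $I(\bz)$ is empty. Then
$p(w)\delta(w,\bz)\ge0$ for all $w$, so \eqref{eq:sign} holds with $m_1$ in
place of $m_2$, where $-c\in\{-1,0\}$ is now the coefficient of $w$. Thus
either $\delta(\cdot,\bz)=0$ almost everywhere and $m_1(\bz)=0$, or else
$m_1(\bz)<0$. As $\E_{\bet}m_1(\bZ)\ge0$, it follows that $\psi=\phi_1$ almost
everywhere. Relabeling gives the same conclusion for every coordinate, so no
procedure dominates $\bPhi$.
\end{proof}

\end{document}
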